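# A Stochastic Method with an Optimal Global Guarantee for the MAP Problem in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) inference of the topic mixture of a document is NP-hard when the Dirichlet parameter is below one. The stochastic Frank-Wolfe methods designed for it, OPE and G-OPE, aim only at stationary points. We determine how close to the global maximum a polynomial-time method can be guaranteed to come. We show that a Poisson randomization of the mixture makes the problem concave. For every topic matrix and every document of $n$ words, Frank-Wolfe then comes within $(1+o(1))R$ of the best mixture of $s$ topics, where

$$R=\min_{Q\ge \ell}\Big\{Qs\Lambda+\frac{n}{2Q}\Big\}.$$

Here $\Lambda$ is the prior's charge for one topic and $\ell$ is a doubly logarithmic quantity. For long documents $R=\sqrt{2ns\Lambda}$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm achieves $(1-\gamma)R$ for any fixed $\gamma>0$. The same method gives guarantees for held-out prediction and for the posterior distribution, with no assumption on the topics.

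**Keywords.** Topic models, MAP estimation, non-convex optimization, Poisson randomization, hardness of approximation.

## 1 Introduction

Learning Latent Dirichlet Allocation (LDA) [5] from a text stream requires inferring the topic mixture of each document. Than and Doan [15] treat this as MAP estimation and solve it with OPE, a randomized Frank-Wolfe method. Vu, Bui, Than and Ichise [16] generalize OPE to G-OPE. Both papers seek an inference method with a guarantee on quality. The second also suggests that randomizing the objective can help an algorithm leave local maxima.

The guarantees stated in those papers concern stationary points, and a stationary point can be poor. Take two topics $(3/4,1/4)$ and $(1/4,3/4)$, word counts $(n/2,n/2)$, Dirichlet parameter $1/2$, and the lower bound $n^{-2}$ on the proportions. For large $n$ both ends of the feasible segment are strict local maxima. Each is worse than the midpoint by $\frac n2\log\frac43-O(\log n)$.

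We therefore ask whether some randomization removes the local maxima altogether, and what quality can then be guaranteed. Our contributions are the following:

- We propose Poissonized OPE (P-OPE). It keeps the Frank-Wolfe update of OPE but randomizes the mixture. Its objective is concave. On every input, its output is within $(1+o(1))R$ of the global maximum of the original problem (Theorem 1).
- We prove that this guarantee is optimal, including its leading constant, unless NP $\subseteq$ BPP. This holds for the prior $\alpha=1/K$ used in [16], and for every fixed $\alpha<1$ (Theorem 2).
- We derive a bound on the log predictive probability that holds even when the model is wrong (Theorem 3), and an approximation of the posterior distribution and the evidence (Theorem 4).

**Organization:** Section 2 states the problem and discusses earlier work. Section 3 presents P-OPE, Section 4 proves the lower bound, and Section 5 concludes. Sections 6 and 7 treat prediction and the posterior.

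**Notation:** Vectors are bold, $\boldsymbol i_k$ is the $k$-th unit vector, and $|\boldsymbol x|$ is the $\ell_1$ norm. The unit simplex is $\Delta_K$, and $\overline\Delta_K=\{\boldsymbol\theta\in\Delta_K:\theta_k\ge\epsilon\ \forall k\}$ with $K\ge2$ and $0<\epsilon<1/K$. Topic $k$ is *active* in $\boldsymbol\theta$ if $\theta_k>\epsilon$. A document is a count vector $\boldsymbol d$ of length $n=|\boldsymbol d|\ge2$. Each of its words has positive probability under some topic. Logarithms are natural. Running times count arithmetic operations, logarithms and Poisson draws.

## 2 Related Work

LDA has $K$ topics $\boldsymbol\beta_k$, each a distribution over words. A document draws $\boldsymbol\theta\sim Dirichlet(\alpha)$. Each word then draws a topic from $\boldsymbol\theta$ and a term from that topic. The MAP problem of [15, 16] is to maximize, over $\overline\Delta_K$,

$$f(\boldsymbol\theta)=L(\boldsymbol\theta)-P(\boldsymbol\theta),\qquad L(\boldsymbol\theta)=\sum_jd_j\log\sum_k\theta_k\beta_{kj},\qquad P(\boldsymbol\theta)=(1-\alpha)\sum_k\log\frac{\theta_k}{\epsilon}.\tag{1}$$

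We take $0<\alpha<1$ and have shifted $f$ by a constant so that $P\ge0$. Put

$$\Lambda=\max\Big\{1,(1-\alpha)\log\frac1\epsilon\Big\},\qquad B=\log\frac n\epsilon,\qquad \ell=\max\{3,\log B\}.\tag{2}$$

A mixture with $s$ active topics has $P\le s\Lambda$. The quantity that governs the problem is

$$R(s)=\min_{Q\ge\ell}\Big\{Qs\Lambda+\frac n{2Q}\Big\}=\begin{cases}\sqrt{2ns\Lambda},&n\ge2s\Lambda\ell^2,\\[2pt] s\Lambda\ell+n/(2\ell),&\text{otherwise.}\end{cases}\tag{3}$$

Sontag and Roy [13] proved that (1) is NP-hard. Ignoring the prior gives a concave problem but can lose an amount that grows with $K$. Enumerating the active sets takes $K^s$ steps. Variational Bayes [5] and its collapsed version [14] are local methods.

The global guarantees we know for efficient methods need assumptions. Arora et al. [1] need a well-conditioned topic matrix and a document drawn from the model. The bounds for greedy mixture fitting [11] and for maximum likelihood [6] depend on bounds for the ratios between the component densities. Bhaskara, Suresh and Zadimoghaddam [4] are closest in spirit. For any nonnegative linear system with a nearly exact $s$-sparse solution, they find a solution with $O(s/\delta^3)$ nonzero entries and $\ell_1$ error $\delta$. However, the word frequencies of a short document can be far in $\ell_1$ from every mixture, so that result does not apply to (1).

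Our tools come from combinatorial optimization. Dughmi, Roughgarden and Yan [7] showed that Poisson rounding makes the expected value concave in certain auctions, and proposed optimizing that expectation directly. Our reduction uses the partition systems of Feige [8]. Barman, Fawzi and Fermé [2] used such systems to show that a Poisson ratio is the approximation threshold for concave coverage problems. Those results concern multiplicative approximation and the selection of unweighted sets. Problem (1) has continuous weights, an additive error and a loss that is unbounded below. We handle this by making the weight part of the random choice, and by comparing Laplace transforms in the lower bound.

## 3 Poissonized Online Maximum a Posteriori Estimation

We first remove the constraints. Let $m_j=\sum_k\beta_{kj}$. The word distribution at the $k$-th vertex of $\overline\Delta_K$ is

$$\tilde\beta_{kj}=\epsilon m_j+(1-K\epsilon)\beta_{kj},\qquad\text{and}\qquad \epsilon m_j\le\tilde\beta_{kj}\le m_j.\tag{4}$$

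For a nonzero vector $\boldsymbol y\ge0$, define

$$\boldsymbol\theta(\boldsymbol y)=\epsilon\boldsymbol 1+(1-K\epsilon)\frac{\boldsymbol y}{|\boldsymbol y|},\qquad g(\boldsymbol y)=\sum_jd_j\log(\boldsymbol y\tilde{\boldsymbol\beta})_j-n(|\boldsymbol y|-1).$$

Since $\log|\boldsymbol y|\le|\boldsymbol y|-1$, we have $g(\boldsymbol y)\le L(\boldsymbol\theta(\boldsymbol y))$.

An *atom* is a vector $\boldsymbol a=w\boldsymbol i_k$, where $w\in[1/(4n^2\ell),1]$ is an integer power of $1+1/(n\ell)$. There are $N=O(Kn\ell\log(n\ell))$ atoms. Given intensities $\boldsymbol\lambda\in\mathbb R_+^N$, draw independent $X_{\boldsymbol a}\sim Poisson(\lambda_{\boldsymbol a})$ and put

$$\boldsymbol Y=\frac{\boldsymbol i_1}{n}+\sum_{\boldsymbol a}X_{\boldsymbol a}\boldsymbol a,\qquad M=1+\sum_{\boldsymbol a}X_{\boldsymbol a}.$$

The fixed first term keeps the logarithms finite. The mixture $\boldsymbol\theta(\boldsymbol Y)$ has at most $M$ active topics. P-OPE maximizes

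$$\Phi(\boldsymbol\lambda)=E\,[g(\boldsymbol Y)-\Lambda M]$$

over the simplex $\mathcal D=\{\boldsymbol\lambda\ge0:|\boldsymbol\lambda|\le nB\}$. It uses the Frank-Wolfe method [9] with growing batches, as in [10].

**Algorithm 1** P-OPE

**Input:** document $\boldsymbol d$, topics $\boldsymbol\beta$, parameters $\epsilon$, $\Lambda$, $T$

1. Set $\boldsymbol\lambda_1:=\boldsymbol 0$.
2. For $t=1,\dots,T$:
   - Draw $t^2$ independent copies of $\boldsymbol Y$ with intensities $\boldsymbol\lambda_t$.
   - For each atom, let $G_{t,\boldsymbol a}$ be the average of $g(\boldsymbol Y+\boldsymbol a)-g(\boldsymbol Y)-\Lambda$ over the copies.
   - Set $\boldsymbol e_t:=\arg\max_{\boldsymbol x\in\mathcal D}\langle\boldsymbol G_t,\boldsymbol x\rangle$ and $\boldsymbol\lambda_{t+1}:=\boldsymbol\lambda_t+(\boldsymbol e_t-\boldsymbol\lambda_t)/t$.
3. Draw $(\boldsymbol Y,M)$ with intensities $\boldsymbol\lambda_{T+1}$.

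**Output:** $\hat{\boldsymbol\theta}=\boldsymbol\theta(\boldsymbol Y)$ and $M$

For later use, the theorem allows any $\Lambda\ge1$, with $R$ defined by (3). We write

$$R^+(s)=\Big(1+C_0\frac{\log\ell}{\ell}\Big)R(s),$$

where $C_0$ is an absolute constant.

**Theorem 1 (Global guarantee of P-OPE).** *For every topic matrix, every document and every $\Lambda\ge1$, the following hold.*

1. *$\Phi$ is concave, and $E\,\Phi(\boldsymbol\lambda_{T+1})\ge\max\Phi-D(1+\log T)/T$, where $D=4(nB)^3+2(nB)^2\sqrt{2\log 2N}$.*

2. *Choose a polynomial $T$ for which this error is at most 1. Then for every $\boldsymbol\theta\in\overline\Delta_K$ with at most $s$ active topics,*
$$E\,[L(\hat{\boldsymbol\theta})-\Lambda M]\ge L(\boldsymbol\theta)-R^+(s).\tag{5}$$
*In particular, with $\Lambda$ as in (2),*
$$E\,f(\hat{\boldsymbol\theta})\ge f(\boldsymbol\theta)-R^+(s).$$

3. *The best of $O(nB\log(1/\delta))$ independent runs satisfies these inequalities without the expectation, with probability at least $1-\delta$.*

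The algorithm does not need to know $s$, and $\boldsymbol\theta$ may be a global maximizer of $f$.

**Proof:** *Step 1: Concavity.* If $X\sim Poisson(\lambda)$ and $h$ has at most linear growth, then $\frac{d}{d\lambda}Eh(X)=E[h(X+1)-h(X)]$. Hence

$$\partial_{\boldsymbol a}\Phi=E[g(\boldsymbol Y+\boldsymbol a)-g(\boldsymbol Y)]-\Lambda,$$

so $\boldsymbol G_t$ is an unbiased gradient. The Hessian is likewise an expected second difference. The identity $\log y=\int_0^\infty(e^{-r}-e^{-ry})\,dr/r$ gives

$$\partial_{\boldsymbol a}\partial_{\boldsymbol b}\Phi=-\sum_jd_j\,E\int_0^\infty e^{-r(\boldsymbol Y\tilde{\boldsymbol\beta})_j}\big(1-e^{-r(\boldsymbol a\tilde{\boldsymbol\beta})_j}\big)\big(1-e^{-r(\boldsymbol b\tilde{\boldsymbol\beta})_j}\big)\frac{dr}{r}.$$

This is the negative of a Gram matrix, so $\Phi$ is concave.

Dropping the last factor and using (4) bounds each integral by

$$\log\big(1+(\boldsymbol a\tilde{\boldsymbol\beta})_j/(\boldsymbol Y\tilde{\boldsymbol\beta})_j\big)\le\log(1+n/\epsilon)\le2B.$$

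Thus the Hessian entries are at most $2nB$ in absolute value. The same bound shows that $g(\boldsymbol Y+\boldsymbol a)-g(\boldsymbol Y)$ lies in a fixed interval of length $2nB$.

*Step 2: Convergence.* Let $L_{\max}$ be the maximum of $L$ on $\overline\Delta_K$. By (4),

$$\Phi(\boldsymbol 0)\ge L_{\max}-nB-\Lambda.\tag{6}$$

Also $\Phi(\boldsymbol\lambda)\le L_{\max}-\Lambda-|\boldsymbol\lambda|$. So $\Phi$ attains its maximum over $\mathbb R_+^N$ in $\mathcal D$, whose $\ell_1$ diameter is at most $2nB$.

Hoeffding's maximal inequality gives

$$E\|\boldsymbol G_t-\nabla\Phi(\boldsymbol\lambda_t)\|_\infty\le nB\sqrt{2\log2N}/t.$$

Let $h_t=\max\Phi-E\Phi(\boldsymbol\lambda_t)$. Concavity and the choice of $\boldsymbol e_t$ give

$$E\langle\nabla\Phi(\boldsymbol\lambda_t),\boldsymbol e_t-\boldsymbol\lambda_t\rangle\ge h_t-2(nB)^2\sqrt{2\log2N}/t.$$

The second-order Taylor term of the step is at most $4(nB)^3/t^2$. Therefore $t\,h_{t+1}\le(t-1)h_t+D/t$, and summing proves part 1.

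*Step 3: A Poisson estimate.* For $X\sim Poisson(Q)$, $Q\ge1$ and $0<\eta\le1$, we claim that

$$-E\log\Big(\eta+\frac XQ\Big)\le\frac1{2Q}+\frac{C_1}{Q^2}+e^{-Q}\log\frac1\eta\tag{7}$$

with an absolute constant $C_1$. The event $X=0$ contributes the last term. For $X\ge1$, put $v=X/Q-1$ and use

$$-\log(1+v)=-v+\frac{v^2}2-\frac{v^3}3+\int_0^v\frac{r^3\,dr}{1+r}.$$

The cubic polynomial is positive at $v=-1$. Its contribution is therefore at most its full expectation, $1/(2Q)-1/(3Q^2)$. If $X\ge Q/2$, the integral is at most $v^4/2$, and $Ev^4\le4/Q^2$. If $1\le X<Q/2$, the integral is at most $Q/4$, and this event has probability at most $e^{-Q/8}$. This proves (7).

*Step 4: The value of the concave problem.* Write $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol x)$, where $\boldsymbol x\in\Delta_K$ has at most $s$ nonzero entries. The minimum in (3) is attained at

$$Q_*=\max\{\ell,\sqrt{n/(2s\Lambda)}\}.$$

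Put $Q=Q_*+2\log Q_*$, so that $Q\le2n\ell$.

For each active $k$, let $x_k'=\max\{x_k,1/n\}$, and let $w_k$ be the largest atom weight not exceeding $x_k'/Q$. It exists because $x_k'/Q\ge1/(2n^2\ell)$. Give the atom $w_k\boldsymbol i_k$ the intensity

$$Q_k=x_k'/w_k\in[Q,Q+2],$$

and call its count $X_k$. Give all other atoms intensity zero.

Put $\eta=\epsilon/n$. By (4),

$$\frac{(\boldsymbol Y\tilde{\boldsymbol\beta})_j}{(\boldsymbol x\tilde{\boldsymbol\beta})_j}\ge\sum_{k\text{ active}}\frac{x_k\tilde\beta_{kj}}{(\boldsymbol x\tilde{\boldsymbol\beta})_j}\Big(\eta+\frac{X_k}{Q_k}\Big).$$

The coefficients sum to one. Jensen's inequality, (7) and $Be^{-Q}\le Q_*^{-2}$ now give

$$E\log(\boldsymbol Y\tilde{\boldsymbol\beta})_j\ge\log(\boldsymbol x\tilde{\boldsymbol\beta})_j-\frac1{2Q_*}-\frac{C_1+1}{Q_*^2}.$$

Moreover $n(E|\boldsymbol Y|-1)\le s+1$, $EM\le1+s(Q+2)$ and $n/Q_*^2\le2s\Lambda$. Hence

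$$\max\Phi\ge L(\boldsymbol\theta)-R(s)-O(s\Lambda\log Q_*).$$

We have $R(s)\ge Q_*s\Lambda$ and $(\log Q_*)/Q_*\le(\log\ell)/\ell$. A suitable $C_0$ therefore gives

$$\max\Phi\ge L(\boldsymbol\theta)-R^+(s)+2.$$

With part 1 and $g(\boldsymbol Y)\le L(\hat{\boldsymbol\theta})$, this proves (5) with a margin of 1. The claim for $f$ follows from $P(\hat{\boldsymbol\theta})\le\Lambda M$ and $P(\boldsymbol\theta)\ge0$.

*Step 5: Repetition.* The variable $U=L_{\max}-L(\hat{\boldsymbol\theta})+\Lambda(M-1)$ is nonnegative. By (6) and part 1, $EU\le nB+1$. Markov's inequality shows that a run has $U\le EU+1$ with probability at least $1/(nB+2)$. Keeping the run with the largest $L(\hat{\boldsymbol\theta})-\Lambda M$ proves part 3. ∎

The proof explains the form of (3). Each topic is replaced by about $Q$ random pieces, for which the prior charges $Qs\Lambda$. Their fluctuation costs $1/(2Q)$ per word. The constraint $Q\ge\ell$ makes it sufficiently rare for a word to receive no piece. We show next that every efficient algorithm pays these costs.

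## 4 Optimality of the Guarantee

**Theorem 2 (Lower bound).** *Fix $0<\gamma<1/3$, $c>0$ and $a\ge1$. Let $\alpha\in(0,1)$ be fixed, or let $\alpha=1/K$. Consider instances of (1), given together with an integer $s$, in which*

$$\epsilon=K^{-\lceil3/\gamma\rceil},\qquad n=(c+o(1))\,s\Lambda\ell^a.$$

*Suppose that a randomized polynomial-time algorithm returns, with probability at least $2/3$, a point $\hat{\boldsymbol\theta}\in\overline\Delta_K$ such that*

$$f(\hat{\boldsymbol\theta})\ge f(\boldsymbol\theta)-(1-3\gamma)R(s)$$

*for every $\boldsymbol\theta$ with $s$ active topics. Then* NP $\subseteq$ BPP.

The choices of $a$ and $c$ cover both branches of (3) and the transition between them. On these instances $\ell\to\infty$, so $R^+=(1+o(1))R$.

We use one external result. A *projection game* consists of a bipartite graph, a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. Moshkovitz and Raz [12] prove the following.

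> For every $\rho=\rho(m)>0$, 3SAT on formulas of size $m$ reduces to projection games with graph size $m^{1+o(1)}\mathrm{poly}(1/\rho)$ and alphabet sizes at most $\exp(\mathrm{poly}(1/\rho))$, in time polynomial in these sizes. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\rho$ of the edges.

**Proof:** *Step 1: The instance.* All asymptotics are as $m\to\infty$. Put

$$\omega=(\log\log m)^a,\qquad h=\lceil\omega\rceil,\qquad \rho=\omega^{-13}.$$

The game then has polynomial size. Give each left vertex a number of copies equal to $m$ times its degree, and let $s$ be the total number of copies. The topics are the pairs $(u,\sigma)$, where $u$ is a copy and $\sigma\in\Sigma$. Thus $K=s|\Sigma|$. Take $\epsilon$ as in the statement and $n=\lceil c\,\omega s\Lambda\rceil$. Then

$$\ell=\log\log m+O(1),\quad \Lambda=\Theta(e^\ell),\quad \log|\Sigma|\le\ell^{O(1)},\quad s\Lambda=o(R),\quad R=O(n),\tag{8}$$

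where $R=R(s)$.

A *probe* at a right vertex $v$ is a uniform edge $e$ at $v$ together with a uniform copy $u$ of its left end. Generate a word as follows:

1. Choose a right vertex $v$ with probability proportional to its degree.
2. Draw $h$ independent probes $(e_1,u_1),\dots,(e_h,u_h)$ at $v$.
3. Draw a uniform function $F:\Sigma'\to\{1,\dots,h\}$.

Topic $(u,\sigma)$ *covers* the word if $u=u_i$ and $F(\pi_{e_i}(\sigma))=i$ for some $i$. Each $u_i$ is uniform on the copies, so a given topic covers the word with probability at most $1/s$.

The document consists of $n$ independent words, each treated as a distinct term. Set $\beta_{kj}=1/n$ if topic $k$ covers word $j$, and $\beta_{kj}=0$ otherwise. The remaining mass of each topic goes to one extra term that is absent from the document.

For $\boldsymbol w\in\mathbb R_+^K$, let $W_j(\boldsymbol w)$ be the total weight of the topics that cover word $j$. With $L_0=-n\log(sn)$,

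$$L(\boldsymbol\theta)=L_0+\sum_{j=1}^n\log W_j(s\boldsymbol\theta).\tag{9}$$

*Step 2: Satisfiable formulas.* Take a labeling that satisfies every edge. Activate, with equal weights, the $s$ topics that pair each copy with its label. If $v$ has label $\sigma'$ and $F(\sigma')=i$, then the active topic of $u_i$ covers the word. Hence $W_j(s\boldsymbol\theta)\ge1-K\epsilon$ for all $j$, and

$$f(\boldsymbol\theta)\ge L_0-1-s\Lambda=L_0-o(R).\tag{10}$$

In particular, if some word is covered by no topic, we may reject the formula at once.

In Steps 3–5 the formula is unsatisfiable.

*Step 3: Comparison with a Poisson variable.* Put $\mu=1+1/\omega$ and let $\ell/2\le Q\le\omega^{3/2}$. Fix $\boldsymbol w\ge0$ with $|\boldsymbol w|\le\mu s$ and at most $Qs$ nonzero entries. Let $W=W_1(\boldsymbol w)$.

The *list* of a copy $u$ is the set of labels $\sigma$ with $w_{u\sigma}>0$. The average list size is at most $Q$. Say that the probes *collide* if, for some $i\ne i'$, the projections of the lists of $u_i$ and $u_{i'}$ along $e_i$ and $e_{i'}$ intersect. Let $p$ be the probability of a collision.

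Put $H=\omega^{9/2}$. Some probe has a list longer than $H$ with probability at most $hQ/H$. To treat the short lists, label the game at random:

- Each left vertex picks a uniform copy and a uniform label from its list.
- Each right vertex draws a probe and projects a uniform label from that probe's list.

An empty list gives an arbitrary label. The expected fraction of satisfied edges is at least $H^{-2}$ times the probability that probes 1 and 2 collide and both have lists of size at most $H$. That probability is therefore at most $H^2\rho$. Consequently

$$p\le hQ/H+h^2H^2\rho=O(\omega^{-2}).$$

Now fix probes that do not collide. Let $w'_{i\sigma'}$ be the total weight of the labels of $u_i$ that project to $\sigma'$. Then

$$W\le\sum_{i,\sigma'}w'_{i\sigma'}\,\boldsymbol I(F(\sigma')=i),$$

where $\boldsymbol I$ is the indicator function. Each $\sigma'$ has positive weight for at most one $i$. The indicators that matter are therefore independent, each with mean $1/h$.

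For $x\in[0,1]$ we have $1-x/h\ge e^{-x/(h-1)}$. Also $w\mapsto1-e^{-rw}$ is subadditive. So for every $r>0$,

$$E_F\,e^{-rW}\ge\exp\Big(-\frac1{h-1}\sum_{i=1}^h\sum_\sigma\big(1-e^{-rw_{u_i\sigma}}\big)\Big).$$

The double sum is nonnegative. By concavity, its unconditional mean satisfies

$$\frac hs\sum_k(1-e^{-rw_k})\le hQ\,(1-e^{-r\mu/Q}).$$

Conditioning on no collision increases this mean by at most a factor $1/(1-p)$. Jensen's inequality gives

$$E[e^{-rW}\mid\text{no collision}]\ge\exp\big(-\kappa Q(1-e^{-r\mu/Q})\big)=E\,e^{-rV},\tag{11}$$

where

$$\kappa=\frac{h}{(h-1)(1-p)}=1+O(1/\omega),\qquad V=\frac{\mu X}{Q},\qquad X\sim Poisson(\kappa Q).$$

*Step 4: The loss on one word.* Define

$$\tau=\Lambda^{\gamma/2-1},\qquad \varphi(y)=\frac{(y+1/K)^\tau-1}{\tau}.$$

Note that $\tau\to0$ and $K^{-\tau}\to0$. We claim that, uniformly in $Q$ and $\boldsymbol w$ as in Step 3,

$$E\varphi(W)\le-\frac{1-o(1)}{2Q}-\frac{e^{-\kappa Q}}{4\tau}+O(1/\omega).\tag{12}$$

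The function $y^\tau$ is a positive multiple of $\int_0^\infty(1-e^{-ry})r^{-1-\tau}dr$. So (11) implies

$$E[\varphi(W)\mid\text{no collision}]\le E\varphi(V).$$

For $\tau\le1/2$ we have $\varphi(y)\le2\sqrt{y+1}$, and $EW\le\mu$. By Cauchy–Schwarz, collisions contribute at most $O(\sqrt p)=O(1/\omega)$ to $E\varphi(W)$.

Put $\psi(y)=y+1/K-1-\varphi(y)$, which is nonnegative by concavity. Since $EV=1+O(1/\omega)$,

$$E\varphi(V)=O(1/\omega)-E\psi(V).$$

We bound $E\psi(V)$ from below on two disjoint events.

- The event $V=0$ has probability $e^{-\kappa Q}$, and $\psi(0)\ge1/(2\tau)$ for large $m$.
- On the event $|V-1|\le Q^{-1/3}$, Taylor's formula gives $\psi(V)=(\frac12-o(1))(V+1/K-1)^2$. We have $Q\to\infty$ and $\sqrt Q/\omega\to0$, so $\sqrt Q\,(V+1/K-1)$ tends in law to a standard normal variable. By Fatou's lemma, this event contributes at least $(1-o(1))/(2Q)$.

These bounds prove (12).

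*Step 5: All mixtures at once.* Let $\mathcal N$ be the set of vectors $\boldsymbol w\ge0$ with $|\boldsymbol w|\le\mu s$ whose entries are multiples of $\omega^{-5/2}$. With $b=\lceil2s\omega^{5/2}\rceil$, (8) gives

$$\log|\mathcal N|\le\log\binom{K+b}{b}\le b\log\big(e(1+|\Sigma|)\big)\le s\,\ell^{O(1)}.$$

The words are independent, so for each $\boldsymbol w$,

$$E\prod_j(W_j(\boldsymbol w)+1/K)^\tau\le\exp\big(\tau n\,E\varphi(W_1(\boldsymbol w))\big).$$

Also $s\ell^{O(1)}/\tau=o(s\Lambda)$ by (8). Markov's inequality and a union bound show that, with probability $1-o(1)$,

$$\sum_j\log(W_j(\boldsymbol w)+1/K)\le n\,E\varphi(W_1(\boldsymbol w))+o(s\Lambda)\qquad\text{for all }\boldsymbol w\in\mathcal N.\tag{13}$$

Since $n/(s\log K)\to\infty$, Chernoff's bound also shows that, with probability $1-o(1)$, no topic covers more than $2n/s$ words. Assume that both events hold.

Take any $\boldsymbol\theta\in\overline\Delta_K$. Call topic $k$ *heavy* if $\theta_k>K^{-3}$, and let $Q's$ be the number of heavy topics. By the choice of $\epsilon$,

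$$P(\boldsymbol\theta)\ge(1-\gamma)Q's\Lambda.$$

Suppose first that $Q'>\omega^{3/2}$. We have $\sum_jW_j(s\boldsymbol\theta)\le2n$, so (9) and Jensen's inequality give $L(\boldsymbol\theta)\le L_0+n\log2$. Since $P(\boldsymbol\theta)/n\to\infty$, it follows that $f(\boldsymbol\theta)\le L_0-R$.

Suppose now that $Q'\le\omega^{3/2}$. Round the heavy entries of $s\boldsymbol\theta$ up to multiples of $\omega^{-5/2}$ and set the other entries to zero. The result $\boldsymbol w$ lies in $\mathcal N$. The discarded entries sum to at most $sK^{-2}\le1/K$, so

$$W_j(s\boldsymbol\theta)\le W_j(\boldsymbol w)+1/K.$$

We combine (9), (12) and (13), noting that $n/\omega=O(s\Lambda)=o(R)$. There are two cases.

- If $Q'<(1-\gamma)\ell$, use (12) with $Q=(1-\gamma)\ell$. Then $e^{-\kappa Q}/\tau=\Theta(\Lambda^{\gamma/2})\to\infty$. Since $R=O(n)$, we again get $f(\boldsymbol\theta)\le L_0-R$.
- If $Q'\ge(1-\gamma)\ell$, use (12) with $Q=Q'$. This gives
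$$f(\boldsymbol\theta)\le L_0-(1-o(1))\frac n{2Q'}-(1-\gamma)Q's\Lambda+o(R).$$
The value $Q'/(1-\gamma)$ is admissible in (3), so the right side is at most $L_0-((1-\gamma)^2-o(1))R$.

Thus, with probability $1-o(1)$,

$$\max f\le L_0-(1-2\gamma-o(1))R.\tag{14}$$

*Step 6: Deciding the formula.* Run the assumed algorithm, and accept if $f(\hat{\boldsymbol\theta})\ge L_0-(1-\frac52\gamma)R$. By (10), a satisfiable formula is accepted with probability at least $2/3$. By (14), an unsatisfiable one is accepted with probability $o(1)$. ∎

## 5 Conclusion

A suitable randomization does remove the local maxima of the MAP problem. It costs $(1+o(1))R(s)$ in objective value, and no polynomial-time method can guarantee a smaller multiple of $R(s)$ unless NP $\subseteq$ BPP. The error per word of P-OPE tends to zero whenever $n/(s\Lambda\ell)\to\infty$, whatever the topics are.

Two limits should be noted. The hard instances have $n/(s\Lambda)$ of the order of a power of $\ell$, so a better guarantee restricted to much longer documents is not excluded. Also, our iteration bound is polynomial but large, and we have not tested P-OPE on corpora.

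## 6 Predictive Probability

The experiments of [16] measure quality by the log probability of held-out words. Suppose that the words are independent draws from an arbitrary distribution $q$ on the terms with $m_j>0$. Define

$$LPP(\boldsymbol\theta)=\sum_jq_j\log(\boldsymbol\theta\boldsymbol\beta)_j.$$

Let $\boldsymbol\theta^\circ$ maximize $LPP$ over $\overline\Delta_K$, and put $\mathcal E(\boldsymbol\theta)=LPP(\boldsymbol\theta^\circ)-LPP(\boldsymbol\theta)$.

**Theorem 3.** *Let $0<\gamma<1$, and run P-OPE with $\Lambda=(2+B)\log(2N)/\gamma$ and $T$ as in Theorem 1. For every topic matrix, every $q$, and every $\boldsymbol\theta$ with at most $s$ active topics,*

$$(1-\gamma)\,E\,\mathcal E(\hat{\boldsymbol\theta})\le\mathcal E(\boldsymbol\theta)+R^+(s)/n.$$

For fixed $\gamma$, polynomially small $\epsilon$ and $s\le n$, the last term is $\sqrt{s/n}$ up to logarithmic factors. No bound on the ratios between the topics is needed.

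**Proof:** We use the description-length argument of [3]. For a word $j\sim q$, let

$$Z=\log\frac{(\boldsymbol\theta^\circ\boldsymbol\beta)_j}{(\boldsymbol\theta'\boldsymbol\beta)_j},$$

where $\boldsymbol\theta'\in\overline\Delta_K$ is fixed. Then $|Z|\le B$ and $EZ=\mathcal E(\boldsymbol\theta')$. First-order optimality of $\boldsymbol\theta^\circ$ gives $Ee^{-Z}\le1$.

For $z\le B$ we have $z^2\le(2+B)(e^{-z}-1+z)$. Hence $EZ^2\le(2+B)\mathcal E(\boldsymbol\theta')$. Put $\tau=\gamma/(2+B)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$Ee^{-\tau Z}\le e^{-\tau(1-\gamma)\mathcal E(\boldsymbol\theta')}.$$

By independence of the words,

$$E\exp\Big(\tau\big[(1-\gamma)n\mathcal E(\boldsymbol\theta')+L(\boldsymbol\theta')-L(\boldsymbol\theta^\circ)\big]\Big)\le1.$$

For each $M\ge1$ there are at most $N^{M-1}$ possible outputs, and they do not depend on the words. Sum the last inequality over all of them with weights $e^{-\tau\Lambda M}=(2N)^{-M}$, whose total is at most one. Keeping only the term of the actual output and applying Jensen's inequality gives

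$$(1-\gamma)n\,E\mathcal E(\hat{\boldsymbol\theta})\le E\big[L(\boldsymbol\theta^\circ)-L(\hat{\boldsymbol\theta})+\Lambda M\big].$$

By (5), the right side is at most $n\mathcal E(\boldsymbol\theta)+R^+(s)$. ∎

## 7 Posterior Distribution

Fix the order of the words. Let $\boldsymbol z$ be their topic assignments and $\Pr(\boldsymbol d)$ the evidence under LDA. Collapsed variational Bayes [14] searches locally for a product distribution close to $\Pr(\boldsymbol z\mid\boldsymbol d)$. P-OPE supplies one with a global guarantee.

**Theorem 4.** *Let $\alpha\le1/K$. Run P-OPE with $\epsilon=\alpha/(n^2K)$, $\Lambda=\log(n/\alpha)$ and $T$ as in Theorem 1. Put*

$$\hat p=\tfrac14e^{L(\hat{\boldsymbol\theta})-\Lambda M},\qquad \hat\Pi(\boldsymbol z)=\Pr(\boldsymbol z\mid\boldsymbol d,\hat{\boldsymbol\theta}).$$

*Then $\hat p\le\Pr(\boldsymbol d)$ and $KL(\hat\Pi\,\|\Pr(\cdot\mid\boldsymbol d))\le\log(\Pr(\boldsymbol d)/\hat p)$. If $\boldsymbol z$ uses at most $s\le K$ distinct topics with posterior probability at least $1/2$, then*

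$$E\log\frac{\Pr(\boldsymbol d)}{\hat p}\le R^+(s)+s\log K+3.$$

**Proof:** Let $\boldsymbol z$ assign $n_k$ words to topic $k$. Suppose that it uses $r_1$ topics that are active in $\hat{\boldsymbol\theta}$ and $r_0$ that are not. Writing $(x)_m$ for the rising factorial and using $K\alpha\le1$, we have

$$\Pr(\boldsymbol z)=\frac{\prod_k(\alpha)_{n_k}}{(K\alpha)_n}\ge\Big(\frac\alpha n\Big)^{r_0+r_1}\frac{\prod_kn_k!}{n!}.$$

Let $\boldsymbol\theta'=(1-1/n)\hat{\boldsymbol\theta}+\boldsymbol 1/(nK)$. For all $k$ we have $\hat\theta_k\le\theta_k'/(1-1/n)$, and for inactive $k$ we have $\hat\theta_k\le(\alpha/n)\theta_k'$. Also $(1-1/n)^{-n}\le4$, and a multinomial probability is at most one. Therefore

$$\prod_k\hat\theta_k^{n_k}\le4\Big(\frac\alpha n\Big)^{r_0}\prod_k(\theta_k')^{n_k}\le4\Big(\frac\alpha n\Big)^{r_0}\frac{\prod_kn_k!}{n!}\le4e^{\Lambda M}\Pr(\boldsymbol z),$$

where the last step uses $r_1\le M$. Multiplying by $\Pr(\boldsymbol d\mid\boldsymbol z)$ gives $\hat p\,\hat\Pi(\boldsymbol z)\le\Pr(\boldsymbol z,\boldsymbol d)$ for all $\boldsymbol z$. The first two claims follow.

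Let $L_s$ be the maximum of $L$ over the points of $\Delta_K$ with at most $s$ nonzero entries. For any set $S$ of $s$ topics and any $\boldsymbol\theta$, renormalizing $\boldsymbol\theta$ on $S$ shows that

$$\Pr(\boldsymbol d,\boldsymbol z\in S^n\mid\boldsymbol\theta)\le e^{L_s}.$$

Averaging over $\boldsymbol\theta$ and summing over $S$ gives $\Pr(\boldsymbol d)\le2K^se^{L_s}$.

If $\boldsymbol x$ attains $L_s$, then

$$L(\boldsymbol\theta(\boldsymbol x))\ge L_s+n\log(1-K\epsilon)\ge L_s-\tfrac12.$$

Applying (5) to $\boldsymbol\theta(\boldsymbol x)$ finishes the proof, since $\log8+\frac12<3$. ∎

## References

1. **Arora, S., Ge, R., Koehler, F., Ma, T., & Moitra, A. (2016).** Provable algorithms for inference in topic models. *International Conference on Machine Learning*. arXiv:1605.08491.
2. **Barman, S., Fawzi, O., & Fermé, P. (2021).** Tight approximation guarantees for concave coverage problems. *Symposium on Theoretical Aspects of Computer Science*.
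3. **Barron, A. R. & Cover, T. M. (1991).** Minimum complexity density estimation. *IEEE Transactions on Information Theory*, Vol. 37, No. 4, pp. 1034–1054.
4. **Bhaskara, A., Suresh, A. T., & Zadimoghaddam, M. (2015).** Sparse solutions to nonnegative linear systems and applications. *International Conference on Artificial Intelligence and Statistics*.
5. **Blei, D. M., Ng, A. Y., & Jordan, M. I. (2003).** Latent Dirichlet allocation. *Journal of Machine Learning Research*, Vol. 3, pp. 993–1022.
6. **Dalalyan, A. S. & Sebbar, M. (2017).** Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.
7. **Dughmi, S., Roughgarden, T., & Yan, Q. (2011).** From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *ACM Symposium on Theory of Computing*.
8. **Feige, U. (1998).** A threshold of ln n for approximating set cover. *Journal of the ACM*, Vol. 45, No. 4, pp. 634–652.
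9. **Frank, M. & Wolfe, P. (1956).** An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, Vol. 3, No. 1–2, pp. 95–110.
10. **Hazan, E. & Luo, H. (2016).** Variance-reduced and projection-free stochastic optimization. *International Conference on Machine Learning*.
11. **Li, J. Q. & Barron, A. R. (1999).** Mixture density estimation. *Advances in Neural Information Processing Systems*.
12. **Moshkovitz, D. & Raz, R. (2010).** Two-query PCP with subconstant error. *Journal of the ACM*, Vol. 57, No. 5, Article 29.
13. **Sontag, D. & Roy, D. (2011).** Complexity of inference in latent Dirichlet allocation. *Advances in Neural Information Processing Systems*, pp. 1008–1016.
14. **Teh, Y. W., Newman, D., & Welling, M. (2006).** A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. *Advances in Neural Information Processing Systems*.
15. **Than, K. & Doan, T. (2015).** Guaranteed inference in topic models. arXiv:1512.03308.
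16. **Vu, T., Bui, X., Than, K., & Ichise, R. (2018).** A flexible stochastic method for solving the MAP problem in topic models. *Computación y Sistemas*.
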